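# The Cost of a Fixed Logical Threshold in Disjunctive Recurrent Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frasconi, Gori, Maggini and Soda gave weight constraints under which a recurrent radial basis function network behaves as an automaton. They observed that a fixed logical threshold limits the fan-in to a constant $k$. We study the cost of this limit for *disjunctive* networks, in which each radial unit tests one input symbol and one high state neuron, and each sigmoidal neuron, including the output, computes an OR. Fix an alphabet of $m$ symbols with $2\le m<k$, and let $\alpha=\log m/\log(k/m)$. We prove that the worst-case number of state neurons for an $n$-state deterministic automaton is $n^{1+\alpha}$, up to a polylogarithmic factor. For binary inputs and threshold $0.1$ this is $n^{3/2}$. For binary inputs and $k=3$, reading the answer from a single state neuron raises the cost to $e^{(1+o(1))\sqrt{n\ln n}}$. For nondeterministic automata, $O(n^{2+\alpha})$ neurons suffice. If $\alpha$ is large, $n^{\Omega(\alpha/\log^2\alpha)}$ can be necessary even with an unconstrained output neuron. The same proof gives a trade-off between the size of a nondeterministic automaton and the exponential growth rate of its ambiguity.

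**Keywords:** Ambiguity, automata, fan-in, hypercontractivity, lower bounds, recurrent radial basis functions

## 1. Introduction

An analog network has a symbolic reading when its activations stay close to boolean values. The tolerated distance $\rho$ is the logical threshold. Ideally, one threshold would serve for tasks of every size.

Frasconi et al. (1996) studied this issue for recurrent radial basis function networks (R²BF). They gave conditions under which the Gaussian units compute minterms and the sigmoidal neurons compute ORs, so that the state remains nearly boolean forever. However, an OR with $r$ inputs requires $\rho<1/(r+1)$. Their coding with one neuron per state may therefore need $\rho=O(1/n)$ for an automaton with $n$ states. In their Remark 3 they read this as a warning about large networks, and mention splitting neurons over additional layers as a remedy.

We ask how far their construction can be improved when $\rho$ is fixed and any state coding is allowed. We keep their preferred architecture, R²BF1, with centers on the high value of the feedback neuron and with the OR constraints on the sigmoidal neurons. We call these networks disjunctive. Our lower bounds do not cover negative weights, or radial units that test negated or multiple state bits.

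Let $k$ be the fan-in permitted by $\rho$, and let the alphabet have $m$ symbols, where $2\le m<k$. We show that no additional layers are needed: every deterministic automaton has a network with $O(n^{\log k/\log(k/m)})$ state neurons. This exponent is optimal. The superlinear cost comes from the constraint on the output neuron, and we determine how it falls as that constraint is relaxed.

For nondeterministic automata, relaxing the output is not enough. When $\log m/\log(k/m)$ is large, the recurrent connections alone force a polynomial of large degree. We prove this with a hypercontractive inequality that has a complex parameter.

Section 2 reviews earlier work and section 3 defines the model. Section 4 treats deterministic automata, section 5 removes the output neuron, and section 6 treats nondeterministic automata.

## 2. Related Work

### 2.1. Finite automata and network size

Alon et al. (1991), Indyk (1995) and Horne & Hush (1996) bounded the number of threshold gates needed to simulate an automaton. Horne & Hush also obtained linear size with fan-in two, using many layers per symbol. For a fixed alphabet, the lower bounds in these works are at most linear in $n$. Ours are superlinear, for a more restricted class of networks. Omlin & Giles (1996) and Carrasco et al. (2000) gave stable sigmoidal encodings whose weights and tolerances depend on the automaton.

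We borrow several ideas. Lemma 1 is the state splitting of constrained coding (Adler et al., 1983), applied to incoming arcs. Lemma 2 is a form of look-ahead, as used in pipelined state machines (Lin & Messerschmitt, 1991). The use of matrices without large all-one submatrices against OR circuits goes back to Nechiporuk (see Jukna & Sergeev, 2013). Cycles of prime length are standard for unary automata (Chrobak, 1986).

### 2.2. Finite automata and ambiguity

The ambiguity of an automaton is the largest number of accepting paths for a string of length $t$. Leung (1998) showed that reducing exponential ambiguity to polynomial ambiguity can require $2^n-1$ states. Hromkovič et al. (2002) obtained a similar separation from iterated set intersection, on which our language in section 6 is modeled. Hromkovič & Schnitger (2009) separated the polynomial degrees of ambiguity.

These results do not give the cost of reaching ambiguity $O(\lambda^t)$ for a fixed $\lambda>1$, which is the question raised by bounded fan-in. Our Lemma 5 is close in spirit to the rectangle estimates of Klauck (2010). Complex hypercontractivity and its extension to products follow Beckner (1975).

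## 3. Disjunctive R²BF Networks

Fix $0<\rho<1/3$. A value is *low* if it lies in $[0,\rho)$ and *high* if it lies in $(1-\rho,1]$. The symbols $a$ of an alphabet $\Sigma$ of size $m$ are coded by distinct boolean vectors $U_a$. A disjunctive network has three parts.

- *Radial layer.* For a state neuron $p$ and a symbol $a$, the unit $(p,a)$ outputs $\exp(-(\|U-U_a\|^2+(x_p-1)^2)/\sigma^2)$. Here $U$ is the current input, $x_p$ is the previous value of $p$, and
$$\frac{\rho}{\sqrt{\ln(1/(1-\rho))}}\le\sigma\le\frac{1-\rho}{\sqrt{\ln(1/\rho)}}.\tag{1}$$

- *State layer.* Each state neuron is logistic and is initially low or high. It has bias $w_0$ and receives positive weights $w_1,\dots,w_r$ from some radial units. With $\beta=\ln((1-\rho)/\rho)$, these satisfy
$$w_0+\rho\sum_{i=1}^r w_i\le-\beta,\qquad w_0+(1-\rho)w_j\ge\beta\quad(1\le j\le r).\tag{2}$$
A neuron without inputs has $w_0<-\beta$.

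- *Output neuron.* This logistic neuron reads some state neurons without delay and also satisfies (2). A string is accepted if the output is high after its last symbol.

Conditions (2) are those of Theorem 1 of Frasconi et al. (1996). Interval (1) contains the interval of their Theorem 2, and is wider because our input symbols are exact. It is nonempty, since
$$\rho^2\ln(1/\rho)\le\rho/e\le(1-\rho)^2\ln(1/(1-\rho)).$$

By (1), unit $(p,a)$ is high when $p$ is high and the symbol is $a$, and is low otherwise. By (2), each sigmoidal neuron computes the OR of its inputs.

Subtracting the inequalities (2) for the smallest $w_j$ gives $r\rho<1-\rho$. Conversely, if $r\rho<1-\rho$, then $w_j=2\beta/(1-(r+1)\rho)$ and $w_0=-\beta-\rho rw_1$ solve (2). Thus the constraints permit exactly the fan-ins up to
$$k=\lceil1/\rho\rceil-2.$$

Draw an arc labeled $a$ from $p$ to $q$ whenever unit $(p,a)$ feeds $q$. By induction, $q$ is high after a string exactly when that string labels a path to $q$ from an initially high neuron. We may therefore use the following description.

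**Definition.** A *$(k,K)$-network* is a nondeterministic automaton without empty moves, with at most $k$ arcs entering each state and at most $K$ accepting states. Any set of initial states is allowed. Its states are called neurons, and their number is its size.

Disjunctive networks at threshold $\rho$ correspond exactly to $(k,k)$-networks. Taking $K>k$ relaxes the constraint on the output neuron. A network of size $N$ uses at most $mN$ radial units.

At most $Kk^t$ paths of length $t$ end in accepting neurons, so even $\Sigma^*$ is out of reach when $k<m$. From now on $k>m\ge2$ are fixed, and
$$\lambda=k/m,\qquad\alpha=\frac{\log m}{\log\lambda}.$$
Thus $\lambda^\alpha=m$ and $\lambda^{1+\alpha}=k$. Logarithms written $\log$ are binary. Constants may depend on $m$ and $k$ unless they are called absolute.

## 4. Deterministic Automata at a Fixed Threshold

### 4.1. Splitting neurons without adding layers

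**LEMMA 1** *Every deterministic automaton with $n$ states is equivalent to a deterministic automaton with at most $kn$ states and at most $k$ arcs entering each state.*

**Proof:** Let $\delta$ be the next-state function. Start with $x_q=1$ for each state $q$, and write $I_q=\sum_{(p,a):\delta(p,a)=q}x_p$. As long as some $q$ has $I_q>kx_q$, increase that $x_q$ by one.

The inequalities $k(x_q-1)\le I_q$ hold throughout. Summing them gives $k(X-n)\le mX$ for $X=\sum_qx_q$. Hence $X\le kn$ and the process stops.

Now make $x_q$ copies of each $q$. There are $I_q\le kx_q$ arcs that must enter copies of $q$, and we distribute them evenly. ■

It remains to bring the accepting states together at the output, without delay.

**LEMMA 2** *Let $h\ge1$ and $D=\max(1,\lceil\log_\lambda h\rceil)$. For each $u\in\Sigma^D$, let $S_u$ be a set of at most $h$ neurons. One can add at most $kh^{1+\alpha}$ neurons of fan-in at most $k$, among them $m$ roots, with these properties.*

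1. *After a string $xu$ with $|u|=D$, some root is high exactly when some neuron of $S_u$ was high after $x$.*
2. *For each string shorter than $D$, whether some root is high after it can be prescribed freely.*

*The sets $S_u$ may contain roots.*

**Proof:** Put $c_0=m$ and $c_{t+1}=\lfloor\lambda c_t\rfloor$. Rounding loses at most $(m-1)/m\le(\lambda-1)(m-1)$. Therefore
$$c_{t+1}-(m-1)\ge\lambda\bigl(c_t-(m-1)\bigr),$$
and $\lambda^t\le c_t\le m\lambda^t$.

For each string $u$ of length $t<D$, create a group $G_u$ of $c_t$ neurons. The group of the empty string consists of the roots. For $|u|=D$, put $G_u=S_u$, which has at most $c_D$ members.

For each $u$ of length $t<D$ and each symbol $a$, let every neuron of $G_{au}$ send one arc labeled $a$ into $G_u$. At most $mc_{t+1}\le kc_t$ arcs enter $G_u$, so fan-in $k$ suffices.

After a symbol $a$, some neuron of $G_u$ is high exactly when some neuron of $G_{au}$ was high before it. Iterating gives property 1. After a string $u$ shorter than $D$, some root is high exactly when $G_u$ contains an initial neuron, which gives property 2.

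The number of new neurons is at most $m\sum_{t<D}k^t\le k^D\le kh^{1+\alpha}$. ■

**THEOREM 1** *Let $m\le K\le n$. Every deterministic automaton with $n$ states is equivalent to a $(k,K)$-network of size $O(n(n/K)^\alpha)$.*

**Proof:** Apply Lemma 1 and divide the resulting states into $\lfloor K/m\rfloor$ classes of size at most $h=O(n/K)$. For each class apply Lemma 2, letting $S_u$ consist of the states of that class from which $u$ is accepted. Prescribe the correct answers on short strings, and make the roots the only accepting neurons. The size is at most $kn+(K/m)kh^{1+\alpha}$. ■

### 4.2. The exponent cannot be lowered

**THEOREM 2** *There is a constant $C$ such that, for all sufficiently large $n$, some deterministic automaton with at most $n$ states has the following property. For $1\le K\le n$, every equivalent $(k,K)$-network has size at least*
$$\frac{n\,(n/K)^\alpha}{(\log n)^C}.$$

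We first describe the automaton. Identify $\Sigma$ with $\mathbb Z_m$. For a large integer $d$, put
$$\nu=m^d,\qquad c=\lceil\alpha\rceil+1,\qquad T=cd.$$
Let $e_i$ be the unit vector of $\mathbb Z_m^d$ with index $i$ modulo $d$. Take functions $\phi_1,\dots,\phi_T:\mathbb Z_m^d\to\{0,1\}$, to be chosen below.

The first $d$ symbols are stored as a vector $v$. The next symbol sets a bit $b$, which is zero exactly when that symbol is zero. Then $T$ more symbols are read. If the $i$-th of these is $a$, the update is
$$(v,b)\longmapsto\bigl(v+ae_i,\ b\oplus\phi_i(v+ae_i)\bigr).$$
The automaton accepts when the length is exactly $d+1+T$ and the final bit is one. It has at most $2\nu(T+2)$ states.

A state $(v,b)$ has *level* $t$ if $t$ symbols remain. Each symbol maps level $t+1$ bijectively onto level $t$, for $0\le t<T$. At level $t$, exactly one of $(v,0)$ and $(v,1)$ accepts any given string of length $t$.

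**LEMMA 3** *Let $h=\lceil(c+2)\log\nu\rceil$ and $B=h^{c+1}$. For large $d$, the functions $\phi_i$ can be chosen so that no $B$ states of one level accept $B$ common strings.*

**Proof:** Suppose that $B$ states of level $t$ accept $B$ common strings. For such a string $w$, let $o_i(w)$ be the total vector that it has added to $v$ once update $i$ is complete.

Cut the last $t$ updates into at most $c$ intervals of length at most $d$. Within an interval the unit vectors are distinct, so the values of $o_i$ at the ends of the intervals determine $w$. Since $B\ge h^c$, there are an index $i$ and strings $w_1,\dots,w_h$ with distinct values $o_i(w_j)$.

The $B\ge h^3$ states have distinct vectors $v$. We can greedily choose $h$ of them so that the $h^2$ points $v_l+o_i(w_j)$ are distinct, because each choice excludes at most $h^2$ vectors.

Now choose all values of all $\phi_i$ independently and uniformly. There are at most $T^2(2\nu)^h\nu^{ch}$ choices of $t$, $i$, $h$ states and $h$ strings. Fix a choice whose $h^2$ points are distinct, and condition on all functions except $\phi_i$. Each of the $h^2$ acceptances prescribes $\phi_i$ at a different point. They all occur with probability $2^{-h^2}\le\nu^{-(c+2)h}$.

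The probability of failure is therefore at most $T^2(2/\nu)^h<1$. ■

**Proof of Theorem 2:** Choose the functions as in Lemma 3, and take an equivalent $(k,K)$-network of size $N$. We show that
$$N\ge\frac{\nu}{2kB^2}\left(\frac{\nu}{4KB}\right)^\alpha.\tag{3}$$
This suffices, since the largest $d$ with $2\nu(T+2)\le n$ gives $\nu=\Theta(n/\log n)$ and $B=O((\log n)^{c+1})$.

*Wide and narrow neurons.* Delete the neurons that lie on no accepting path. All accepted strings have the same length, so all paths from a neuron $p$ to accepting neurons have the same length. Call it the level of $p$.

For $p$ of level at most $T$, let $A(p)$ be the set of automaton states reached by the strings that make $p$ high. Let $W(p)$ be the set of labels of paths from $p$ to accepting neurons. Every state in $A(p)$ accepts every string in $W(p)$. Call $p$ *wide* if $|A(p)|\ge B$ and *narrow* otherwise. By Lemma 3, a wide neuron has $|W(p)|<B$.

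*Tests.* A test is a pair $(q,w)$ in which $q$ is an automaton state of level $T$ that accepts $w$. There are $M=\nu m^T$ tests. For each test, fix a prefix leading to $q$, and fix an accepting path of the network for that prefix followed by $w$. We use the following count.

(∗) *Given a narrow neuron $p$ of level $t$ and a string $u$ of length $t$, at most $Bm^{T-t}$ tests visit $p$ and have suffix $u$.*

Indeed, the first $T-t$ symbols of $w$ and the state reached in $A(p)$ determine $q$, because the updates are bijective.

*Two easy cases.* At level $T$, a narrow neuron is visited by at most $Bm^T$ tests, and a wide one by at most $B\nu\le Bm^T$. Hence $N\ge\nu/B$, which proves (3) if $\nu<4KB$. Also, (3) holds if $N>m^T/(4B)$, because $m^T\ge\nu^{1+\alpha}$.

*The remaining case.* Assume $\nu\ge4KB$ and $N\le m^T/(4B)$. Put
$$\tau=\lfloor\log_\lambda(\nu/(4KB))\rfloor.$$
Then $0\le\tau<T$, since $m^\tau\le\nu^\alpha<m^T$.

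At most $NB\nu\le M/4$ tests visit a wide neuron at level $T$. At most $Kk^\tau$ paths of length $\tau$ end in accepting neurons. By (∗), the number of tests that visit a narrow neuron at level $\tau$ is therefore at most
$$Kk^\tau Bm^{T-\tau}=KB\lambda^\tau m^T\le M/4.$$

Thus at least $M/2$ tests use an arc from a narrow neuron of level $t+1$ to a wide neuron of level $t$, for some $t$ with $\tau\le t<T$. Such an arc admits fewer than $B$ suffixes of length $t+1$. By (∗), it carries at most $B^2m^{T-\tau-1}$ tests. There are at most $kN$ arcs, so
$$kNB^2m^{T-\tau-1}\ge\nu m^T/2.$$
Since $m^{\tau+1}\ge(\nu/(4KB))^\alpha$, this proves (3). ■

Taking $K=k$ in Theorems 1 and 2 gives the exact exponent for disjunctive networks. Table 1 lists some values.

*Table 1.* Worst-case size for binary inputs, up to polylogarithmic factors.

| Threshold $\rho$ | Fan-in $k$ | State neurons |
|---|---|---|
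| $1/5$ | 3 | $n^{2.709\ldots}$ |
| $1/6$ | 4 | $n^{2}$ |
| $1/10$ | 8 | $n^{3/2}$ |
| $1/100$ | 98 | $n^{1.178\ldots}$ |

*Remark 1. (Additional layers.)* Suppose that each state neuron and the output neuron are replaced by OR circuits of fixed depth $\ell$, evaluated within one time step. The result is a $(k^\ell,k^\ell)$-network. The optimal exponent for the number of state neurons becomes $1+\log m/(\ell\log k-\log m)$. No fixed number of OR layers restores linear size.

## 5. Networks Without an Output Neuron

In their Remark 2, Frasconi et al. (1996) mention reserving one state neuron for the answer. If no end symbol is added, this is the case $K=1$. For binary inputs and $k=3$, which corresponds to $1/5\le\rho<1/4$, the cost is no longer polynomial.

**THEOREM 3** *For $m=2$, the worst-case size of a smallest $(3,1)$-network equivalent to an $n$-state deterministic automaton is $e^{(1+o(1))\sqrt{n\ln n}}$.*

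**Proof:** For the lower bound, let $p_1,\dots,p_r$ be the first $r$ primes, and let
$$L=\{1^{i-1}0y:\ 1\le i\le r,\ p_i\text{ divides }|y|\}.$$
This language has a deterministic automaton with $r+1+\sum_ip_i$ states. Take the largest $r$ for which this is at most $n$. By the prime number theorem, $P=\prod_ip_i=e^{(1+o(1))\sqrt{n\ln n}}$.

We find neurons $y_t$ and strings $u_t$ of length $t$ such that $y_t$ is high after $x$ exactly when $xu_t\in L$. Let $y_0$ be the accepting neuron.

Given $y_t$, one of the two symbols, say $a$, labels at most one of its incoming arcs. It labels exactly one, since $xau_t\in L$ for some $x$. Let $y_{t+1}$ be the source of this arc, and put $u_{t+1}=au_t$.

Neuron $y_t$ is high after $1^{i-1}0^{j+1}$ exactly when $p_i$ divides $j+t$. Hence $y_0,\dots,y_{P-1}$ are distinct.

For the upper bound, let $F$ be the accepting set of the automaton, and let $\delta_0,\delta_1$ be its transition maps. The sets $\delta_0^{-t}(F)$, $t\ge0$, take at most $n+\Lambda(n)$ values, where $\Lambda(n)$ is the largest order of a permutation of $n$ points. Landau (1903) proved that $\ln\Lambda(n)\sim\sqrt{n\ln n}$.

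For each such set $S$, create a neuron that is to be high exactly when the automaton is in $S$, and initialize it accordingly. It receives an arc labeled $0$ from the neuron for $\delta_0^{-1}(S)$. It also receives arcs labeled $1$ from the accepting neurons of a separate $(3,2)$-network for the automaton with accepting set $\delta_1^{-1}(S)$. By Theorem 1, each of these networks has polynomial size. Make the neuron for $F$ the only accepting neuron. ■

## 6. Raising the Threshold of a Given Network

Every nondeterministic automaton is a disjunctive network at a sufficiently small threshold. Converting it to fan-in $k$ is thus the problem of raising the threshold of a given network.

**THEOREM 4** *Every nondeterministic automaton with $n$ states is equivalent to a $(k,m)$-network of size at most $k(n+1)(mn)^{1+\alpha}$.*

**Proof:** Apply Lemma 2 with $h=mn$ once for each state $q$. Let $S_u$ consist of the roots of all states from which $u$ leads to $q$, and prescribe reachability of $q$ on short strings. By induction on the length, some root of $q$ is high exactly when the input leads to $q$ from an initial state.

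Apply the lemma once more for the output. This time $S_u$ consists of the roots of the states from which $u$ is accepted, and we prescribe acceptance on short strings. ■

We now show that the exponent must grow almost linearly with $\alpha$, whatever the value of $K$.

### 6.1. An inequality for agreeing strings

Let $\Gamma$ be a set of $s\ge41$ elements, with the uniform distribution. Put
$$\eta=\frac2{s-1},\qquad\varepsilon=10\eta\le\frac12,\qquad p=\frac1{1-\varepsilon}.$$
For complex $z$, let $\kappa_z(x,y)$ equal $z$ if $x=y$, and $(s-z)/(s-1)$ otherwise. For complex functions $f,g$ on $\Gamma^d$, define
$$\langle f,g\rangle_z=\mathbb E\Bigl[f(x)g(y)\prod_{i=1}^d\kappa_z(x_i,y_i)\Bigr],$$
where $x$ and $y$ are independent and uniform.

**LEMMA 4** *If $|z|\le1$, then $|\langle f,g\rangle_z|\le\|f\|_p\|g\|_p$.*

**Proof:** First let $d=1$. With $\zeta=(z-1)/(s-1)$, we have $|\zeta|\le\eta$, $|\kappa_z|\le1+\eta$, and
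$$\langle f,g\rangle_z=\mathbb Ef\,\mathbb Eg+\zeta\,\mathbb E[(f-\mathbb Ef)(g-\mathbb Eg)].\tag{4}$$

Normalize so that $\mathbb E|f|=\mathbb E|g|=1$. Put $H_f=\mathbb E[|f|\ln|f|]$, define $H_g$ likewise, and let $H=H_f+H_g$. Jensen's inequality under the density $|f|$ gives $\|f\|_p\ge e^{\varepsilon H_f}$. It therefore suffices to prove
$$|\langle f,g\rangle_z|\le1+10\eta H.\tag{5}$$
If $H\ge1/4$, this follows from $|\kappa_z|\le1+\eta$. Assume $H<1/4$.

Let $\psi(t)=t\ln t-t+1$, so that $H_f=\mathbb E\psi(|f|)$. We have $\psi(1)=\psi'(1)=0$. Also $\psi''\ge1/2$ on $(0,2]$, and $\psi'\ge1/2$ on $[2,\infty)$. Hence
$$(\min(t,2)-1)^2\le4\psi(t),\qquad\max(t-2,0)\le2\psi(t).$$

Let $f_1$ have the phase of $f$ and modulus $\min(|f|,2)$, and put $a=\mathbb E|f_1|$. The last two inequalities give
$$\operatorname{Var}|f_1|\le4H_f,\qquad1\ge a\ge1-2H_f\ge1/2.$$
Consequently,
$$|\mathbb Ef_1|^2+\eta\,\mathbb E|f_1-\mathbb Ef_1|^2=(1-\eta)|\mathbb Ef_1|^2+\eta\,\mathbb E|f_1|^2\le a^2+\eta\operatorname{Var}|f_1|\le a^2(1+16\eta H_f).$$

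Define $g_1$ and $b=\mathbb E|g_1|$ in the same way. By (4) and the Cauchy–Schwarz inequality,
$$|\langle f_1,g_1\rangle_z|\le ab\sqrt{(1+16\eta H_f)(1+16\eta H_g)}\le ab+8\eta H.$$
Truncation preserves phases, so $\mathbb E|f(x)g(y)-f_1(x)g_1(y)|=1-ab\le2H$. Thus
$$|\langle f,g\rangle_z-\langle f_1,g_1\rangle_z|\le(1+\eta)(1-ab)\le1-ab+2\eta H.$$
Adding these two bounds proves (5).

For general $d$, let $\mathcal T$ be the operator with kernel $\kappa_z$. We have shown that it is a contraction from $L^p$ to $L^{p'}$, where $p'=1/\varepsilon\ge p$. Let $\mathcal T'$ be its product over the last $d-1$ coordinates, denoted $x'$. The case $d=1$, Minkowski's inequality and induction give, in turn,
$$\|(\mathcal T\otimes\mathcal T')f\|_{p'}\le\bigl\|\|\mathcal T'f\|_{L^p(x_1)}\bigr\|_{L^{p'}(x')}\le\bigl\|\|\mathcal T'f\|_{L^{p'}(x')}\bigr\|_{L^p(x_1)}\le\|f\|_p.$$
Hölder's inequality finishes the proof. ■

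Write $\operatorname{agr}(x,y)$ for the number of positions where $x,y\in\Gamma^d$ agree, and $\mu$ for the uniform measure on $\Gamma^d$.

**LEMMA 5** *Let $0\le j\le d$ and $G=\binom djs^{-j}$. If $\operatorname{agr}(x,y)\ge j$ for all $(x,y)\in X\times Y$, then*
$$\Pr[(x,y)\in X\times Y\mid\operatorname{agr}(x,y)=j]\le\frac{(\mu(X)\mu(Y))^{1-\varepsilon}}G.$$

**Proof:** Let $P_i$ be the probability that a uniform pair lies in $X\times Y$ and has exactly $i$ agreements. Then
$$\langle1_X,1_Y\rangle_z=\sum_{i\ge j}P_i\,z^i\Bigl(\frac{s-z}{s-1}\Bigr)^{d-i}.$$
The coefficient of $z^j$ is $P_j(1-1/s)^{j-d}$. By Lemma 4 and Cauchy's estimate on the unit circle, it is at most $(\mu(X)\mu(Y))^{1-\varepsilon}$. The claim follows because $\Pr[\operatorname{agr}(x,y)=j]=G(1-1/s)^{d-j}$. ■

### 6.2. A lower bound for any output fan-in

In the next theorem, $k>m$ may be any real number.

**THEOREM 5** *There is an absolute constant $c_*>0$ with the following property. Suppose $\alpha\ge3600$. For all sufficiently large $n$, there is a nondeterministic automaton with at most $n$ states such that every equivalent automaton with $O(k^t)$ accepting paths of length $t$, counted over all strings, has at least*
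$$n^{c_*\alpha/\log^2\alpha}$$
*states. The constant in $O(k^t)$ may depend on the automaton. In particular, the bound holds for $(k,K)$-networks, for every $K$.*

**Proof:** *Parameters.* Let $s$ be the largest integer with $16s\log s\le\alpha$. Then $s\ge41$. Put $\gamma=\lceil16s\log k\rceil$, let $j$ be a large multiple of $\gamma$, and let $d=4sj$. Then $G\ge(d/(js))^j=4^j$.

Encode groups of $\gamma$ elements of $\Gamma$ injectively by strings over $\Sigma$ of length $r=\lceil\gamma\log_ms\rceil$. Each $x\in\Gamma^d$ then has a code $\bar x$ of length $\ell=rd/\gamma$. Since $\log_mk=1+1/\alpha$,
$$k^\ell/s^d\le k^{d/\gamma}s^{d/\alpha}\le2^{j/2}.\tag{6}$$

*The language.* Let
$$L=\{\bar x\bar y:\operatorname{agr}(x,y)\ge j\}^*.$$
In each block, an automaton can guess and store $j$ positions of $x$ with their values, and check them while reading $y$. It also stores its position in the block and the unfinished code group. For large $j$, its number of states is at most
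$$2\ell m^r\sum_{i\le j}\binom dis^i\le2\ell m^r(4es^2)^j\le s^{3j}.$$

*Counting paths.* Take an automaton for $L$ with $N$ states and at most $C_0k^t$ accepting paths of length $t$. Let $X_{qq'}$ be the set of $x\in\Gamma^d$ such that $\bar x$ labels a path from $q$ to $q'$.

Fix $R\ge1$. For a sequence of states $\pi=(q_0,\dots,q_{2R})$, with $q_0$ initial and $q_{2R}$ accepting, put
$$V(\pi)=\prod_{i=1}^{2R}\mu(X_{q_{i-1}q_i}).$$
Different choices of $\pi$ and of elements of these $2R$ sets give different accepting paths of length $2R\ell$. By (6),
$$\sum_\pi V(\pi)\le C_0k^{2R\ell}/s^{2Rd}\le C_02^{jR}.\tag{7}$$

*Covering the strings with fewest agreements.* Draw $R$ independent pairs, each uniform among the pairs with exactly $j$ agreements, and concatenate their codes. The resulting string lies in $L$, so it is accepted along some sequence $\pi$ with $V(\pi)>0$.

For such a sequence, every pair in $X_{q_{2i-2}q_{2i-1}}\times X_{q_{2i-1}q_{2i}}$ has at least $j$ agreements. Otherwise the automaton would accept a string outside $L$. By Lemma 5, the random string is accepted along $\pi$ with probability at most $G^{-R}V(\pi)^{1-\varepsilon}$.

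There are at most $N^{2R+1}$ sequences. Hölder's inequality and (7) give
$$1\le4^{-jR}\sum_\pi V(\pi)^{1-\varepsilon}\le4^{-jR}N^{(2R+1)\varepsilon}\bigl(C_02^{jR}\bigr)^{1-\varepsilon}.$$
Take $R$-th roots and let $R\to\infty$. We obtain $N^{2\varepsilon}\ge2^j$, that is,
$$N\ge2^{j(s-1)/40}.$$

Given a large $n$, let $j$ be the largest multiple of $\gamma$ with $s^{3j}\le n$. Then $j\ge\log n/(4\log s)$, so $N\ge n^{(s-1)/(160\log s)}$. Finally, $s$ is within an absolute constant factor of $\alpha/\log\alpha$. ■

*Remark 2. (Large alphabets.)* For $k=2m$ we have $\alpha=\log m$. Thus an average of two incoming arcs per symbol does not permit a polynomial simulation whose degree is independent of the alphabet, even with an unconstrained output. Theorem 5 says nothing about networks with binary inputs, for which $\alpha<1.71$.

Real values of $k$ do give a consequence for binary automata.

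**COROLLARY** *Fix a sufficiently small $\xi>0$. The worst-case number of states needed to convert a binary nondeterministic automaton with $n$ states into an equivalent one of ambiguity $O((1+\xi)^t)$ lies, for large $n$, between*
$$n^{c'/(\xi\log^2(1/\xi))}\qquad\text{and}\qquad2n^{1+1/\xi},$$
*where $c'>0$ is absolute.*

**Proof:** Put $m=2$ and $k=2(1+\xi)$. Then $\alpha=1/\log(1+\xi)$ lies between $(\ln2)/\xi$ and $1/\xi$. An automaton of the stated ambiguity has $O(k^t)$ accepting paths of length $t$, so Theorem 5 gives the lower bound.

For the upper bound, let $D=\lceil\log_{1+\xi}n\rceil$. Store a state $q$ and a buffer of fewer than $D$ symbols. When the buffer reaches length $D$, move to any state to which it leads from $q$, and empty it. Accept when the buffer is accepted from $q$. This uses at most $n2^D\le2n^{1+\alpha}$ states, and the ambiguity is at most $n^{1+t/D}\le n(1+\xi)^t$. ■

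## 7. Conclusions

We have measured the cost of the fan-in limit of Frasconi et al. (1996) for disjunctive networks with $k>m$.

First, a fixed threshold serves for deterministic automata of every size, without extra layers. The worst-case size is $n^{\log k/\log(k/m)}$ up to a polylogarithmic factor, whatever state coding is used.

Second, this cost is governed by the output neuron. An unconstrained output permits linear size. For binary inputs and fan-in three, omitting the output neuron raises the size to $e^{(1+o(1))\sqrt{n\ln n}}$.

Third, for nondeterministic automata the optimal exponent is $\alpha^{1-o(1)}$ as $\alpha$ grows, even with an unconstrained output.

Two questions remain open. One is whether the factor $\log^2\alpha$ in Theorem 5 can be removed. The other is whether a superlinear lower bound survives when negative weights or general minterms are allowed.

## References

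Adler, R. L., Coppersmith, D., and Hassner, M. (1983). Algorithms for sliding block codes. *IEEE Transactions on Information Theory*, 29(1):5–22.

Alon, N., Dewdney, A. K., and Ott, T. J. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM*, 38(2):495–514.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics*, 102(1):159–182.

Carrasco, R. C., Forcada, M. L., Valdés-Muñoz, M. Á., and Ñeco, R. P. (2000). Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Computation*, 12(9):2129–2174.

Chrobak, M. (1986). Finite automata and unary languages. *Theoretical Computer Science*, 47:149–158.

Frasconi, P., Gori, M., Maggini, M., and Soda, G. (1996). Representation of finite state automata in recurrent radial basis function networks. *Machine Learning*, 23:5–32.

Horne, B. G. and Hush, D. R. (1996). Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 9(2):243–252.

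Hromkovič, J. and Schnitger, G. (2009). Ambiguity and communication. In *Proceedings of STACS 2009*, pages 553–564.

Hromkovič, J., Seibert, S., Karhumäki, J., Klauck, H., and Schnitger, G. (2002). Communication complexity method for measuring nondeterminism in finite automata. *Information and Computation*, 172(2):202–217.

Indyk, P. (1995). Optimal simulation of automata by neural nets. In *Proceedings of STACS 1995*, pages 337–348.

Jukna, S. and Sergeev, I. (2013). Complexity of linear Boolean operators. *Foundations and Trends in Theoretical Computer Science*, 9(1):1–123.

Klauck, H. (2010). A strong direct product theorem for disjointness. In *Proceedings of STOC 2010*, pages 77–86.

Landau, E. (1903). Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik*, 5:92–103.

Leung, H. (1998). Separating exponentially ambiguous finite automata from polynomially ambiguous finite automata. *SIAM Journal on Computing*, 27(4):1073–1082.

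Lin, H.-D. and Messerschmitt, D. G. (1991). Finite state machine has unlimited concurrency. *IEEE Transactions on Circuits and Systems*, 38(5):465–475.

Omlin, C. W. and Giles, C. L. (1996). Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, 43(6):937–972.
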